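# Sample Size and Curvature Add: Near-Optimal Variance Reduction for the Riemannian Centroid in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian centroid (Karcher mean) is a standard test problem for Riemannian variance reduction. We determine its complexity in fixed dimension, up to subpolynomial factors and a factor $\log(1/\varepsilon)$. Consider $n$ points in a unit ball of a $D$-dimensional Hadamard manifold with sectional curvature in $[-\zeta^2,0]$. The manifold is accessed through exact exponential maps, logarithms and parallel transports. For every $\eta>0$, we give a randomized algorithm that locates the centroid to within distance $\varepsilon$ using
$$D^{C_\eta}\,(n+\zeta^{2/3})^{1+\eta}\log(1/\varepsilon)$$
operations. Earlier linear-convergence guarantees for this class are at least linear in $\zeta$. Conversely, for $D\ge4$, $n\ge3$ and small $\varepsilon$, every algorithm that builds its points with these operations needs
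$$\Omega\big(\min\{\varepsilon^{-2},\ n+(\zeta/\log\zeta)^{2/3}\}\big)$$
of them on some such manifold. The algorithm uses a form of variance reduction that transports no vectors and preserves geodesic convexity. The same method minimizes an average of $n$ smooth geodesically convex functions, with bounded initial gradients and a minimizer in the unit ball, in $D^{C_\eta}(n+\zeta)^{1+\eta}\varepsilon^{-\eta}$ operations.

## 1. Introduction

We study the finite-sum problem
$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$
on a Hadamard manifold $\mathcal M$. Our main case is the Riemannian centroid (RC), where $f_i(x)=\frac12d(x,p_i)^2$. Lengths are scaled so that the data lie in a unit ball, and $-\zeta^2$ is a lower bound on the curvature. The worst-case condition number of RC is then of order $\zeta$. Centroids also occur as subroutines: the curvature-independent methods of Criscitiello & Kim (2025) assume an oracle for them.

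Riemannian variance reduction includes R-SVRG (Zhang et al., 2016), R-SRG (Kasai et al., 2018) and R-SPIDER (Zhang et al., 2018). Liu et al. (2025) unify recursive estimators of this kind in the SERENA framework, prove rates that match Euclidean non-convex lower bounds, and use RC as a benchmark. In these analyses curvature enters through the smoothness constants, so the guarantees for RC are at least linear in $\zeta$. Sturm's inductive mean (Sturm, 2003), a form of Riemannian SGD, is independent of curvature but takes $O(\varepsilon^{-2})$ steps.

Acceleration does not remove the linear dependence. For general geodesically convex functions with condition number of order $\zeta$, deterministic first-order methods need $\tilde\Omega(\zeta)$ queries, even on the hyperbolic plane (Criscitiello & Boumal, 2022; 2023; see also Hamilton & Moitra, 2021). Tight bounds for Lipschitz functions are given by Criscitiello (2026) and Wu et al. (2026). The hard functions in these works are not centroid objectives.

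Cutting-plane methods exploit low dimension (Rusciano, 2019). Ellipsoid-type versions exist for constant curvature (Criscitiello et al., 2023), locally symmetric manifolds (arXiv:2612.25727) and cubical complexes (Goodwin et al., 2024). Applied to (1), they evaluate all $n$ components for each cut, so the sample size multiplies the cost of the geometry.

This leaves the question: *how much must one pay for the samples and for the curvature, and can variance reduction separate the two costs?* Our contributions are as follows.

- We introduce **gradient-matched sampling**, which reduces a large convex sum to a few passes over the data and a few much smaller convex sums (Sections 3 and 4).
- We compute the centroid in $D^{C_\eta}(n+\zeta^{2/3})^{1+\eta}\log(1/\varepsilon)$ operations (Theorem 5.4). For general smooth convex sums we obtain $D^{C_\eta}(n+\zeta)^{1+\eta}\varepsilon^{-\eta}$ (Theorem 5.5).
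- We prove a nearly matching lower bound for RC in the model of Definition 2.1, for $D\ge4$ and $n\ge3$ (Theorem 6.1). In each such fixed dimension, the curvature exponent is exactly $2/3$.

| Method | Operations for RC |
|---|---|
| Steepest descent | $O(n\zeta\log(1/\varepsilon))$ |
| R-SVRG (Zhang et al., 2016) | $O((n+\zeta^3)\log(1/\varepsilon))$ |
| R-SPIDER (Zhang et al., 2018) | $O((n+\sqrt n\,\zeta)\log(1/\varepsilon))$ |
| Inductive mean (Sturm, 2003) | $O(\varepsilon^{-2})$ |
| **Theorem 5.4** | $D^{C_\eta}(n+\zeta^{2/3})^{1+\eta}\log(1/\varepsilon)$ |
| **Theorem 6.1** ($D\ge4$, $n\ge3$) | $\Omega(\min\{\varepsilon^{-2},\,n+(\zeta/\log\zeta)^{2/3}\})$ |

*Table 1. Complexity of RC. The earlier bounds do not depend on $D$.*

## 2. Preliminaries

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. "Convex" means geodesically convex. Write $h_p=\frac12d(\cdot,p)^2$, so that $\operatorname{grad}h_p(x)=-\operatorname{Log}_xp$.

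**Definition 2.1** (Operations and $\varepsilon$-accurate solution). An algorithm initially holds a point $o$ and, for RC, the points $p_1,\dots,p_n$. For held points $x,y$ and $v\in T_x\mathcal M$, one *operation* returns one of the following:

- the point $\operatorname{Exp}_xv$, which becomes held;
- the vector $\operatorname{Log}_xy$;
- the parallel transport of $v$ to $y$;
- a pair $(f_i(x),\operatorname{grad}f_i(x))$, which for RC amounts to one logarithm.

Each held point comes with an orthonormal basis of its tangent space. Real arithmetic and randomness are free. The output must be a held point. For RC it is *$\varepsilon$-accurate* if it lies within distance $\varepsilon$ of the centroid with probability at least $2/3$.

The model contains the methods in Table 1, and SERENA when run with the exponential map and parallel transport.

### 2.1. Assumptions

**Assumption 2.2.** $\mathcal M$ is a Hadamard manifold of dimension $D\ge2$ with sectional curvature in $[-\zeta^2,0]$, where $\zeta\ge2$ is known. For RC, $d(o,p_i)\le1$ for all $i$.

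This assumption is in force throughout. We use four standard facts.

- **(F1)** $I\preceq\operatorname{Hess}h_p(x)\preceq(1+\zeta d(x,p))I$. The distance between two geodesics is a convex function of time.
- **(F2)** If $X,Y\in T_a\mathcal M$ have norm at most $r$, then $\|X-Y\|\le d(\operatorname{Exp}_aX,\operatorname{Exp}_aY)\le\frac{\sinh\zeta r}{\zeta r}\|X-Y\|$.
- **(F3)** If $\operatorname{Hess}\Phi\succeq I$ and $x_*$ minimizes $\Phi$, then $\langle\operatorname{grad}\Phi(x),\operatorname{Log}_xx_*\rangle\le-d(x,x_*)^2$ and $d(x,x_*)^2\le2(\Phi(x)-\Phi(x_*))$. In particular, $d(x,x_*)\le\|\operatorname{grad}\Phi(x)\|$.
- **(F4)** (Sturm, 2003.) Let $Y_1,Y_2,\dots$ be i.i.d. in a ball of radius $R$, with centroid $x_*$. Put $S_1=Y_1$ and $S_k=\operatorname{Exp}_{S_{k-1}}(k^{-1}\operatorname{Log}_{S_{k-1}}Y_k)$. Then $x_*$ lies in that ball and $\mathbb E\,d(S_k,x_*)^2\le R^2/k$.

*Notations.* Fix a size parameter $Q\ge n\zeta D$. The symbol $\tilde O$ hides a constant power of $D\log Q$. A quantity is *negligible* if it can be made at most $Q^{-A}$ for any prescribed constant $A$. In upper bounds, hidden constants may depend on $\eta$, on $A$ and on exponents written $O(1)$. All recursions have constant depth, so these constants can be fixed from the outermost call inwards. A subroutine that exceeds its operation budget is stopped and counted as failed.

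The recursion needs a class of functions that is closed under its own steps.

**Definition 2.3.** An *atom* is a $C^2$ function $F$ with $\operatorname{Hess}F\succeq I$ such that:

- its value, gradient and Hessian at $x$ are bounded by $(Q+d(x,o))^{O(1)}$;
- its value and gradient cost $D^{O(1)}$ operations.

A *distance atom* is an atom of the form $\Omega(h_{c_1},\dots,h_{c_k})$ with $k\le D^{O(1)}$. Here the centres $c_i$ are held points within distance $O(1)$ of $o$, and $\Omega$ is a known convex $C^2$ function with $0\le\partial_i\Omega\le Q^{O(1)}$ and $\sum_i\partial_i\Omega\ge1$.

An *$(m,s)$-problem* is a convex combination $\Phi$ of at most $m=O(Q)$ atoms, together with a start point $a$ satisfying $\Phi(a)-\min\Phi\le s^2\le Q^{O(1)}$. It is a *distance problem* if all its atoms are distance atoms and $d(a,o)=O(1)$. To *solve* a problem is to find its minimizer with negligible error and negligible failure probability.

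RC is an $(n,1)$ distance problem with start point $o$.

## 3. Gradient-Matched Sampling Algorithm

A control variate makes all components have the same gradient at an anchor point by adding linear terms. On a curved manifold, such terms destroy convexity. We obtain the same effect by regrouping the components. Carathéodory reweighting was used for Euclidean gradient estimation by Cosentino et al. (2020).

Let $\Phi=\sum_{i\le m}w_iF_i$ have minimizer $x_*$, and let $a$ be an anchor with $g=\operatorname{grad}\Phi(a)\ne0$. The vector $w$ lies in the polytope
$$\Big\{w'\ge0:\ \sum_iw_i'=1,\ \ \sum_iw'_i\operatorname{grad}F_i(a)=g\Big\}.$$
Its vertices have at most $D+1$ nonzero entries, and $w$ is a convex combination of at most $m$ vertices. One pass over the atoms therefore gives a decomposition $\Phi=\sum_{j\le m}\pi_j\Phi_j$. Here $\pi$ is a probability vector, each $\Phi_j$ is a convex combination of at most $D+1$ atoms, and $\operatorname{grad}\Phi_j(a)=g$.

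Strong convexity gives $\Phi_j\ge\Phi_j(a)-\|g\|^2/2$. Hence the functions
$$G_j=\pi_j\Big(1+\frac{2(\Phi_j-\Phi_j(a))}{\|g\|^2}\Big),\qquad G=\sum_jG_j=1+\frac{2(\Phi-\Phi(a))}{\|g\|^2} \tag{2}$$
are convex and **nonnegative**. Moreover, $G_j(a)=\pi_j$ and $G(x_*)\le1$.

A random sample estimates the small terms of $G$, but can miss a few large ones. We collect those by adapting Clarkson's (1995) method for linear programming. Given $\beta$ with $Q^{-O(1)}\le\beta\le1/10$, put
$$q=m^{-1/2},\qquad\tau=\frac{\beta^3q}{CD\log Q},$$
where $C$ is a large constant. Fix a smooth convex function $\varrho$ that vanishes on $(-\infty,\tau]$ and satisfies $0\le\varrho'\le1$, $\varrho''=O(1/\tau)$ and $\varrho(v)\ge v-3\tau$.

**Algorithm 1** Gradient-matched sampling. **Input:** $\Phi,a,\beta$.

1. Form (2) and set $E=\{j:\pi_j>q\}$.
2. Repeat the following *phase* $\lceil C\beta^{-2}\log Q\rceil$ times.
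   - Draw $S$ by including each $j\notin E$ independently with probability $q$. Set
   $$\varphi=\beta\,\frac{d(\cdot,a)^2}{\|g\|^2}+\sum_{j\in E}G_j+\frac1q\sum_{j\in S}G_j.$$
   - For $t=1,\dots,D+1$:
     - Compute an approximation $\hat y_t$ of $y_t=\arg\min\{\varphi:P_l\le\beta\text{ for all }l<t\}$, using Lemma A.2 with multipliers in $[0,4/\beta]^{t-1}$.
     - Among the indices outside $E\cup V_1\cup\dots\cup V_{t-1}$, let $V_t$ be the $\lceil3/\tau\rceil$ with largest $G_j(\hat y_t)$. Take all of them if fewer remain.
     - Set $P_t=\sum_{j\in V_t}\varrho(G_j)$.
   - Add $V_1\cup\dots\cup V_{D+1}$ to $E$.
3. **Output** the computed point $\hat y_t$ with smallest $\Phi$ over all phases.

The constraints may be infeasible in some phases. The subroutine then still returns an approximate minimizer of a Lagrangian, and the algorithm continues.

**Lemma 3.1.** *Suppose $Q^{-O(1)}\le\|g\|\le Q^{O(1)}$. Except with negligible probability, Algorithm 1 returns $x$ with*
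$$\Phi(x)-\Phi(x_*)\le\tfrac12(D+8)\beta\|g\|^2.$$
*It uses $\tilde O(\beta^{-2}m)$ operations, together with solutions of $\tilde O(\beta^{-2})$ many $(m',s')$-problems, where*
$$m'\le\min\{2m,\ \tilde O(\beta^{-5}\sqrt m)\},\qquad s'=\tilde O(\|g\|/\beta).$$
*If $\Phi$ consists of distance atoms and $d(a,o)=O(1)$, these are distance problems and $d(x,o)=O(1)$.*

## 4. Recursive Variance Reduction Framework

Algorithm 1 converts a small gradient into a much smaller function gap. A proximal step converts the gap back into a small gradient. That step is itself a problem with a smaller gap, so it can be solved recursively.

**Algorithm 2** Recursive framework. **Input:** an $(m,s)$-problem $\Phi$ with start point $x$, a parameter $K\ge4$ and a target accuracy $\delta=Q^{-A}$.

1. If $s\le1/\zeta$, use the solver of Lemma 5.2 and return.
2. Otherwise repeat:
   - Starting from $x$, solve $(\Phi+Kh_x)/(K+1)$ recursively as an $(m+1,s/\sqrt K)$-problem. Call the result $a$.
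   - If $\|\operatorname{grad}\Phi(a)\|\le\delta$, return $a$.
   - Replace $x$ by the output of Algorithm 1 with anchor $a$ and $\beta=1/(3K(D+8))$.

Algorithm 2 needs a solver for the smaller problems created by Algorithm 1. We start with a base solver and nest the construction a constant number of times.

## 5. Convergence Analysis

We first state a unified result. The proofs for Sections 3 and 5 are in Appendix A.

**Theorem 5.1.** *Under Assumption 2.2, for every $\eta>0$, an $(m,s)$-problem can be solved with $\tilde O(Q^\eta(m+s\zeta))$ operations. A distance problem can be solved with $\tilde O(Q^\eta(m+\zeta^{2/3}))$ operations.*

### 5.1. Base Solvers

**Lemma 5.2.** *For every $\eta>0$, given a point within distance $r\le Q^{O(1)}$ of the minimizer, a problem with $m$ atoms can be solved with $\tilde O(Q^\eta m(1+r\zeta))$ operations.*

**Lemma 5.3.** *For every $\eta>0$, a distance problem with $m$ atoms can be solved with $\tilde O(Q^\eta m^3\zeta^{2/3})$ operations.*

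The exponent $2/3$ comes from balancing two costs. After $k$ steps, the inductive mean is at distance about $k^{-1/2}$ from the centroid. Lemma 5.2 covers that distance in about $\zeta k^{-1/2}$ steps.

### 5.2. Convergence for the Riemannian Centroid

**Theorem 5.4.** *Suppose Assumption 2.2 holds and $\varepsilon\le1/3$. For every $\eta>0$ there is a constant $C_\eta$ such that an $\varepsilon$-accurate centroid can be computed with at most*
$$\min\big\{6\varepsilon^{-2},\ D^{C_\eta}(n+\zeta^{2/3})^{1+\eta}\log(1/\varepsilon)\big\}$$
*operations. The same holds for weighted centroids.*

### 5.3. Convergence for Convex Finite Sums

**Theorem 5.5.** *Suppose Assumption 2.2 holds. Let each $f_i$ be $C^2$, with $0\preceq\operatorname{Hess}f_i\preceq LI$ on $\mathcal M$ and $\|\operatorname{grad}f_i(o)\|\le L$. Suppose $f$ has a minimizer within distance $1$ of $o$. For every $\eta>0$ and $\varepsilon\le1$, one can find $x$ with $f(x)-\min f\le\varepsilon L$, with probability at least $2/3$, using at most*
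$$D^{C_\eta}(n+\zeta)^{1+\eta}\varepsilon^{-\eta}$$
*operations, including all component evaluations.*

*Remark 5.6.* In fixed dimension, a cutting-plane method with full gradients uses about $n\zeta$ component evaluations, up to logarithms. Theorem 5.5 replaces this product by a sum, at the price of an arbitrarily small power.

## 6. Lower Bound

**Theorem 6.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $D\ge4$, $n\ge3$, $\zeta\ge2$ and $\varepsilon\le\varepsilon_0$. Suppose a randomized algorithm in the model of Definition 2.1 returns an $\varepsilon$-accurate centroid on every instance satisfying Assumption 2.2. Then its worst-case number of operations is at least*
$$c\min\big\{\varepsilon^{-2},\ n+(\zeta/\log\zeta)^{2/3}\big\}.$$

The proof is in Appendix B. We construct a set that contains the data and lies at distance of order $\theta$ from their centroid. Geodesics between its points leave it by only $O(\theta^3)$, so interpolation needs order $\theta^{-2}$ steps. We then add a randomly perturbed, unstable direction that makes extrapolation equally slow.

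*Remark 6.2.* The proof allows the algorithm to see the metric near every geodesic it computes. It therefore also covers methods that use Hessians of squared distances. The bound is a worst case over manifolds. It makes no claim about a particular matrix manifold, where further algebraic operations are available.

## 7. Conclusion

In each fixed dimension $D\ge4$, the worst-case complexity of the centroid of $n\ge3$ points is $\min\{\varepsilon^{-2},n+\zeta^{2/3}\}$, up to subpolynomial factors and a factor $\log(1/\varepsilon)$. Variance reduction makes the costs of sample size and curvature additive. The centroid can be computed below the linear curvature barrier for general convex functions, but not at the rate $\sqrt\zeta$ that Euclidean acceleration suggests.

Our constants grow quickly as $\eta\to0$, and we do not claim that the algorithm is practical. We also do not determine the dimension-free complexity.

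# A. Proofs of the Upper Bounds

By (F3), all minimizers below lie within distance $Q^{O(1)}$ of $o$. In that region, a negligible error in a point causes negligible errors in all values and gradients.

## A.1. Useful Lemmas

A unit ball can have covering number exponential in $\zeta$. The set of possible minimizers is much smaller.

**Lemma A.1.** *Fix $O(Q)$ atoms. The minimizers of their convex combinations can be covered by $\exp(O(D\log Q))$ balls of negligible radius.*

*Proof.* Let $x(w)$ minimize $\sum w_iF_i$. It is characterized by $\sum w_i\operatorname{grad}F_i(x(w))=0$. By Carathéodory's theorem in its tangent space, we may assume that $w$ has at most $D+1$ nonzero entries. By (F3),
$$d(x(w),x(w'))\le\Big\|\sum_i(w_i'-w_i)\operatorname{grad}F_i(x(w))\Big\|\le Q^{O(1)}\|w-w'\|_1.$$
Take a fine net in each of the $O(Q)^{D+1}$ simplices of possible weights. ∎

**Lemma A.2.** *Let $W\subset\mathbb R^k$ be a known convex body with inner radius $Q^{-O(1)}$ and outer radius $Q^{O(1)}$. Let*
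$$\mathcal L(x,w)=\Psi_0(x)+\sum_{i=1}^kw_i\Psi_i(x)-\omega(w),$$
*where $\omega$ is known and convex. Suppose that each $\mathcal L(\cdot,w)$ is $Q^{-O(1)}$-strongly convex, and that $\mathcal L$ is $Q^{O(1)}$-Lipschitz for $x$ near their minimizers. If $(y,w_*)$ is a saddle point, then $y$ can be found to negligible error with $\tilde O(1+k^2)$ minimizations of functions $\mathcal L(\cdot,w)$ to negligible error, and as many evaluations of $(\Psi_i)_i$.*

*Proof.* The function $\psi(w)=\min_x\mathcal L(x,w)$ is concave. An approximate minimizer $\hat x$ gives $\mathcal L(\hat x,\cdot)\ge\psi$, with equality at $w$ up to a negligible $\delta$. This supplies a $\delta$-accurate value and a $\delta$-supergradient. The ellipsoid method therefore finds $\hat w$ with $\psi(\hat w)\ge\psi(w_*)-3\delta$ in $\tilde O(1+k^2)$ steps. Then
$$\mathcal L(y,\hat w)\le\mathcal L(y,w_*)=\psi(w_*)\le\psi(\hat w)+3\delta.$$
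By strong convexity, the minimizer of $\mathcal L(\cdot,\hat w)$ is negligibly close to $y$. ∎

## A.2. The Proof of Lemma 3.1

Write $G_*=G(x_*)\le1$.

**Step 1: a uniform estimate.** In a given phase, put
$$\hat G=\sum_{j\in E}G_j+\sum_{j\notin E}\min\{G_j,3\tau\}.$$
Fix $y$ and let $\mu$ be the second sum at $y$. If $\mu\ge\beta$, Chernoff's bound gives
$$\Pr\Big[q^{-1}\sum_{j\in S}\min\{G_j(y),3\tau\}<(1-\beta)\mu\Big]\le\exp\Big(-\frac{\beta^3q}{6\tau}\Big).$$
If $\mu<\beta$, omitting that sum loses at most $\beta$.

Apply Lemma A.1 to $F_1,\dots,F_m,h_a$ and take a union bound. Except with negligible probability, in every phase,
$$(1-\beta)\hat G(y)\le\varphi(y)+2\beta \tag{3}$$
for every minimizer $y$ of a convex combination of these atoms. Chernoff's bound also gives $|S|=\tilde O(\sqrt m)$. Since $\pi_j\le q$ outside $E$, it gives $q^{-1}\sum_{j\in S}\pi_j=\tilde O(1)$ as well.

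**Step 2: a good phase exists.** Call a phase *lucky* if $\varphi(x_*)\le G_*+2\beta$. By (F3), the regularizer in $\varphi$ is at most $\beta$ at $x_*$. The rest of $\varphi(x_*)$ is nonnegative and has conditional mean $G_*$. By Markov's inequality, each phase is lucky with conditional probability at least $\beta/2$. Except with negligible probability, more than $2/\beta$ phases are lucky.

Call a phase *clean* if $\sum_tP_t(x_*)\le\beta/2$. The sets $V_t$ from all phases are disjoint, and $\varrho(G_j)\le G_j$. Since $G_*\le1$, fewer than $2/\beta$ phases are not clean. Fix a phase that is both lucky and clean.

**Step 3: its constrained problems are solved correctly.** In this phase $x_*$ is strictly feasible, so each $y_t$ has Karush–Kuhn–Tucker (KKT) multipliers $\mu_l\ge0$. They satisfy
$$0\le\varphi(y_t)\le\varphi(x_*)+\sum_l\mu_l(P_l(x_*)-\beta)\le2-\frac\beta2\sum_l\mu_l.$$
Thus they lie in $[0,4/\beta]^{t-1}$, and Lemma A.2 makes $d(\hat y_t,y_t)$ negligible.

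The KKT equation also shows that $y_t$ minimizes a convex combination of $F_1,\dots,F_m,h_a$. Since $\varphi(y_t)\le\varphi(x_*)$, inequality (3) yields
$$\hat G(y_t)\le G_*+6\beta,\qquad\hat G(\hat y_t)\le2.$$
By the choice of $V_t$, every index outside $E\cup V_1\cup\dots\cup V_t$ has $G_j(\hat y_t)\le2\tau/3$. Hence $\varrho(G_j(y_t))=0$ for these indices. Using $v\le\min\{v,3\tau\}+\varrho(v)$, we obtain
$$P_l(y_t)=0\ \ (l>t),\qquad G(y_t)\le G_*+6\beta+\sum_{l\le t}P_l(y_t). \tag{4}$$

**Step 4: one round succeeds.** Let $y$ minimize $\varphi$ subject to all $D+1$ constraints. The vector $-\operatorname{grad}\varphi(y)$ lies in the cone generated by the active constraint gradients. By the conic Carathéodory theorem, at most $D$ of them are needed. Therefore $y$ remains the minimizer when some constraint $t$ is dropped.

By (4), $y_t$ satisfies every constraint except possibly the $t$-th. Also $\varphi(y_t)\le\varphi(y)$. Uniqueness of the minimizer gives $y_t=y$, so $P_t(y_t)\le\beta$. Now (4) gives $G(\hat y_t)\le G_*+(D+8)\beta$. By (2), this is the claimed accuracy.

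**Step 5: the subproblems.** In any phase and for any multipliers in the box, the function $\frac{\|g\|^2}{2\beta}(\varphi+\sum_l\mu_lP_l)$ has the form
$$h_a+\sum_{i\le m'}R_i=\frac1{m'}\sum_{i\le m'}(h_a+m'R_i).$$
Each $R_i$ is a nonnegative, polynomially bounded multiple of some $G_j$ or $\varrho(G_j)$. Thus $h_a+m'R_i$ is an atom. The case $m'=0$ is trivial.

Each index occurs at most twice, and
$$m'=\tilde O(\sqrt m+\beta^{-2}\tau^{-1})=\tilde O(\beta^{-5}\sqrt m).$$
The function is nonnegative. By Step 1, its value at $a$ is $\tilde O(\|g\|^2/\beta^2)$, which bounds $(s')^2$.

These compositions preserve distance atoms. A minimizer of a distance problem is a weighted centroid of its centres, so it lies within distance $O(1)$ of $o$ by (F4). Finally, each round uses $\tilde O(1)$ subproblems and passes over the atoms. ∎

## A.3. The Proof of Lemma 5.2

As in Criscitiello et al. (2023), we solve a sequence of problems on small balls. In variable curvature there need be no chart that straightens geodesics, so we also use a recursion on the radius.

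Multiply distances by $\zeta$ and functions by $\zeta^2$, so that the curvature lies in $[-1,0]$. Let $\kappa\in[2,Q^{O(1)}]$ bound the Hessians in the region visited. Call a radius *easy* if every problem with a start point within that distance of its minimizer can be solved with $\tilde O(m)$ operations.

**Step 1: cuts.** Let $d(a,x_*)\le r\le1/500$, and use capital letters for images under $\operatorname{Log}_a$. Fix $\gamma\in[36r^4,r^2]$. Suppose that, given $y$ with $\|Y\|\le2r$, a procedure either stops or returns $y^+$ with
$$d(y,y^+)\le r,\qquad d(y^+,x_*)^2\le d(y,x_*)^2-\gamma. \tag{5}$$
By (F2), $d(y,x_*)^2\le\|Y-X_*\|^2+18r^4$. Hence
$$\|Y^+-X_*\|^2\le\|Y-X_*\|^2-\gamma/2.$$
The half-space of points closer to $Y^+$ than to $Y$ excludes $Y$ and contains the open ball of radius $\gamma/(4r)$ about $X_*$. If $\|Y\|>2r$, a separating half-space is immediate. Run the ellipsoid method with these cuts. By the usual volume argument, the procedure must stop within $O(D^2\log(8r^2/\gamma))$ steps.

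**Step 2: very small radii are easy.** Let $r\le\min\{1/500,1/(20\kappa^2)\}$. Stop if $\|\operatorname{grad}\Phi(y)\|\le r/2$, in which case $d(y,x_*)\le r/2$.

Otherwise $d(y,x_*)\ge r/(2\kappa)$. Take $y^+=\operatorname{Exp}_y(-t\operatorname{grad}\Phi(y))$ with $t=1/(2\kappa^2)$. By (F1) and (F3),
$$d(y^+,x_*)^2\le(1-2t+2t^2\kappa^2)\,d(y,x_*)^2=(1-t)\,d(y,x_*)^2.$$
So (5) holds with $\gamma=r^2/(8\kappa^4)$. Therefore $O(D^2\log\kappa)$ gradient evaluations halve the radius, and this can be repeated indefinitely.

**Step 3: a proximal step of prescribed length.** Let $y_\lambda$ minimize $\Phi+\lambda h_y$, and put $\ell_\lambda=d(y,y_\lambda)$. Then $\operatorname{grad}\Phi(y_\lambda)=\lambda\operatorname{Log}_{y_\lambda}y$. By convexity, the angle at $y_\lambda$ between $y$ and $x_*$ is at least $\pi/2$. Hence (F2) gives
$$d(y_\lambda,x_*)^2\le d(y,x_*)^2-\ell_\lambda^2. \tag{6}$$
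Strong convexity also gives
$$\ell_\lambda\le\|\operatorname{grad}\Phi(y)\|/\lambda,\qquad\ell_{\lambda/2}\le2\ell_\lambda,\qquad d(y,x_*)\le2\ell_1.$$
For the middle inequality, note that $\Phi+\frac\lambda2h_y$ has gradient norm $\frac\lambda2\ell_\lambda$ at $y_\lambda$.

Suppose $3\rho$ is easy, where $\rho\ge Q^{-O(1)}$. Start with a power of two $\lambda\ge\max\{1,\|\operatorname{grad}\Phi(y)\|/\rho\}$. Halve $\lambda$ until the computed $y_\lambda$ is at distance at least $\rho$ from $y$, or until $\lambda=1$. Every problem solved along the way has its minimizer within $3\rho$ of $y$. With $\tilde O(m)$ operations we obtain one of two outcomes:

- a step of length between $\rho$ and $3\rho$ that satisfies (6), up to negligible errors;
- the conclusion $d(y,x_*)\le3\rho$, after which we can finish.

**Step 4: enlarging the radius.** Let $Q^{-O(1)}\le r\le1/500$ and $\rho=7r^2$. If $3\rho$ is easy, Step 3 supplies the procedure of Step 1 with $\gamma=36r^4$. Since $3\rho\le r^{3/2}$, the radius $r$ is easy whenever $r^{3/2}$ is. A constant number of applications, starting from Step 2, shows that $Q^{-\eta}/500$ is easy.

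**Step 5: walking.** Put $3\rho=Q^{-\eta}/500$ and repeat Step 3 from the start point. By (6), the rescaled distance to $x_*$ stays below $R=1+r\zeta$, where $r$ is now the radius in the lemma. The point $y_\lambda$ minimizes $\Phi$ on the ball of radius $\ell_\lambda$ about $y$. Convexity along the geodesic to $x_*$ shows that each step multiplies the gap by at most $1-\rho/(2R)$, up to a negligible error. After $O((R/\rho)\log Q)$ steps, the distance is at most $3\rho$. ∎

## A.4. The Proof of Lemma 5.3

First consider a weighted centroid of $k$ points within distance $O(1)$ of $o$. By (F4), $\lceil\zeta^{2/3}\rceil$ inductive-mean steps reach distance $O(\zeta^{-1/3})$ with probability at least $1/2$. Lemma 5.2 then finishes with $\tilde O(Q^\eta k\zeta^{2/3})$ operations. Repeat $O(\log Q)$ times and keep the point with the smallest objective.

A general distance problem is $\Phi=\Omega(\mathbf h)$, where $\mathbf h=(h_{c_1},\dots,h_{c_k})$ and $k=\tilde O(m)$. Choose a constant $C$ with $\mathbf h(x_*)\in[0,C]^k$, and define
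$$\omega(w)=\max_{v\in[0,C]^k}\{\langle w,v\rangle-\Omega(v)\},\qquad\mathcal L(x,w)=\langle w,\mathbf h(x)\rangle-\omega(w)$$
on $W=\{w\ge0:1\le\sum w_i\le Q^{O(1)}\}$.

We have $\mathcal L(x_*,w)\le\Phi(x_*)$, with equality at $w_*=\nabla\Omega(\mathbf h(x_*))$. By the chain rule, $x_*$ minimizes $\mathcal L(\cdot,w_*)$. Thus $(x_*,w_*)$ is a saddle point. Lemma A.2 finds $x_*$ using $\tilde O(k^2)$ weighted centroids. ∎

## A.5. The Proof of Theorem 5.1

Put $B(s)=1+s\zeta$ for general problems and $B(s)=\zeta^{2/3}$ for distance problems. Consider the statement

> $H(\alpha)$: for every $\eta>0$, problems in the class can be solved with $\tilde O(Q^\eta(m+m^\alpha B(s)))$ operations.

Lemmas 5.2 and 5.3 give $H(3)$. We show that $H(\alpha)$ implies $H(\alpha/2)$ for $\alpha\le3$.

Run Algorithm 2 with $K=4Q^{\eta/20}$. Inside Algorithm 1, use the solver from $H(\alpha)$ with exponent $\eta/20$.

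Let $\Gamma\le s^2$ be the gap at the current $x$. The proximal problem has gap at most $\Gamma/(K+1)$ at $x$, so the recursive call is valid. Its exact minimizer $\bar a$ satisfies $\frac K2d(x,\bar a)^2\le\Gamma$. Therefore
$$\|\operatorname{grad}\Phi(\bar a)\|^2=K^2d(x,\bar a)^2\le2K\Gamma.$$
If the algorithm stops, (F3) gives the required accuracy. Otherwise the computed gradient $g$ has norm above $\delta$, and a sufficiently accurate recursive solve gives $\|g\|^2\le3K\Gamma$. Lemma 3.1 then returns a point with gap at most $\Gamma/2$. Hence there are $O(\log Q)$ repetitions. Distance problems generate only distance problems.

Each repetition creates $\tilde O(K^2)$ problems with
$$m'\le\min\{2m,\tilde O(K^5\sqrt m)\},\qquad s'=\tilde O(K^{3/2}s).$$
The cost $T$ therefore satisfies
$$T(m,s)\le\tilde O(1)\Big[T(m+1,s/\sqrt K)+K^{20}\big(m+m^{\alpha/2}B(s)\big)\Big].$$
For $s\le1/\zeta$, Lemma 5.2 gives $T(m,s)=\tilde O(Q^\eta m)$. The recursion has depth $O(1/\eta)$, and the failure probabilities add up to a negligible total. This proves $H(\alpha/2)$.

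Since $m=O(Q)$, a constant number of halvings makes $m^\alpha$ an arbitrarily small power of $Q$. ∎

## A.6. The Proofs of Theorems 5.4 and 5.5

*Theorem 5.4.* Fact (F4) with $k=\lceil3\varepsilon^{-2}\rceil$ and Markov's inequality gives the first bound.

For the second, apply Theorem 5.1 with $Q=n\zeta D\le D(n+\zeta^{2/3})^{5/2}$ and a smaller $\eta$. This reaches the radius required in Step 2 of Section A.3, with $\kappa=1+3\zeta$. Each further halving of the error costs $O(D^2n\log\zeta)$ operations. ∎

*Theorem 5.5.* Normalize so that $L=1$ and $f_i(o)=0$. Put $Q=n\zeta D/\varepsilon$ and $x_0=o$. Let $x_{k+1}$ solve the problem $2^kf+h_{x_k}$, whose atoms are $2^kf_i+h_{x_k}$.

Inequality (6) uses only convexity, so $d(x_k,x_*)\le1$ up to a negligible error. Comparing the objective at $x_{k+1}$ and at $x_*$ gives $f(x_{k+1})-f(x_*)\le2^{-k}$. Also $f(x_0)-f(x_*)\le1/2$. Every stage is therefore an $(n,\sqrt2)$-problem. Apply Theorem 5.1 to the $O(\log(2/\varepsilon))$ stages. ∎

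# B. Proof of the Lower Bound

Notation in this appendix is independent of Appendix A. The constants $c,C$ are absolute. Let $\theta>0$ be sufficiently small, and set
$$\alpha=\theta/100,\qquad\lambda=\theta^{-3}\log(1/\theta).$$

We use the warped-product formulas of Bishop & O'Neill (1969) and two further standard facts. First, a conformal change $e^{2\phi}g$ has sectional curvature
$$e^{-2\phi}\Big(K-\sum_{i=1}^2\operatorname{Hess}\phi(e_i,e_i)+\sum_{i=1}^2(e_i\phi)^2-\|\nabla\phi\|^2\Big) \tag{7}$$
on the plane spanned by $g$-orthonormal vectors $e_1,e_2$. Second, in a CAT(0) space, a path of bounded length that exceeds the distance between its endpoints by $\delta$ lies within $C\sqrt\delta$ of their geodesic.

## B.1. Interpolation Is Slow

Define $E$ by $E(0)=E'(0)=0$ and $E''(t)=e^t\chi_0(t)$. Here $\chi_0$ is a smooth step from $0$ on $t\le0$ to $1$ on $t\ge1$. Then $E',E''\le C(1+E)$. For $t\ge2$ we have $E'\ge1$, and both $E$ and $E'$ are comparable to $e^t$.

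On the half-space $X=\{z<\theta/2\}\subset\mathbb R^3$, use cylindrical coordinates $(z,r,\vartheta)$ and the metric
$$g_0=dz^2+dr^2+\psi^2d\vartheta^2,\qquad\psi=r+\lambda^{-1}E(\lambda u),\qquad u=r+\theta z-\theta^2.$$
From now on, $E$ and its derivatives are evaluated at $\lambda u$. The metric is Euclidean near the axis, so it is smooth. Where $u\ge0$ we have $r\ge\theta^2/2$, and hence $E'/\psi\le C\lambda$ and $E''/\psi\le C\lambda$. Convexity of $E$ gives
$$rE'\ge uE'\ge E/\lambda. \tag{8}$$

The sectional curvatures lie between $-\lambda E''(1+\theta^2)/\psi\ge-C\lambda^2$ and $0$. For a function $b(z,r)$, the Hessian is its planar Hessian together with the angular entry $\langle\nabla b,\nabla\psi\rangle/\psi$. With $\rho=(1+r^2+z^2)^{1/2}$, this and (8) give
$$0\preceq\operatorname{Hess}z\preceq C\theta\lambda\,I,\qquad\rho^{-3}I\preceq\operatorname{Hess}\rho\preceq C\lambda I. \tag{9}$$
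Each set $\{z\le z_0\}$ with $z_0<\theta/2$ is complete and simply connected, with convex boundary. It is therefore CAT(0) (Alexander et al., 1993). So is their increasing union $(X,g_0)$.

Call the three flat half-planes $\vartheta\in\{0,2\pi/3,4\pi/3\}$ *pages*. Put $V=z-\alpha r$ and
$$A=\{r^2+z^2\le1,\ V\le-\alpha\}\cap\big(\{u\le\theta^2\}\cup\text{pages}\big).$$
Let $o$ be the axis point with $z=-\alpha$. Place $\lfloor n/3\rfloor$ data points at $(z,r)=(0,1)$ on each page. Place the remaining $n_0\le2$ points at $o$. All these points lie in $A$.

The gradient of $f$ vanishes at the axis point $z=-\alpha n_0/n\ge-2\alpha/5$. This point is the centroid, and its distance from $A$ is at least $\alpha/2$.

**Lemma B.1.** *Every $g_0$-geodesic with endpoints in $A$ stays within $C\theta^3$ of $A$.*

*Proof.* Use unit speed. The quantity $J=\psi^2\vartheta'$ is constant, and
$$r''=\frac{J^2(1+E')}{\psi^3},\qquad z''=\frac{J^2\theta E'}{\psi^3},\qquad V''=(\theta-\alpha)r''-\theta\frac{J^2}{\psi^3}. \tag{10}$$
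If both endpoints lie on the same page, the geodesic stays in $A$. Otherwise, by continuity in the endpoints and reflection symmetry, we may assume $J>0$. By (9), the geodesic stays in $\{r^2+z^2\le1\}$.

*Angular condition.* Suppose $u(t_0)>\theta^2$. Since $u$ is convex, it is nondecreasing from $t_0$ towards one endpoint. That endpoint lies on a page.

On this stretch put $v=u-u(t_0)$ and $\psi_0=\psi(t_0)$. Then $\psi\asymp\psi_0e^{\lambda v}$ and $E'/\psi\asymp\lambda$. Equation (10) and one integration give
$$v''\ge c\lambda(J/\psi_0)^2e^{-2\lambda v},\qquad(v')^2\ge c(J/\psi_0)^2(1-e^{-2\lambda v}).$$
The remaining angle $\Delta\vartheta$ therefore satisfies
$$\psi_0|\Delta\vartheta|\le C\int_0^\infty\frac{e^{-2\lambda v}}{\sqrt{1-e^{-2\lambda v}}}\,dv=\frac C\lambda.$$
Thus a rotation of length at most $C\theta^3$ puts the point on a page.

*The bound on $V$.* Suppose the maximum of $V$ exceeds $-\alpha$, and let it occur at time $0$, which is then interior. By (10), $V$ is strictly convex where $u>\theta^2$. Hence $u(0)\le\theta^2$. Since $z(0)\ge-\alpha$, we get $r(0)\le3\theta^2$.

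We have $z'(0)=\alpha r'(0)$ and $0\le z''\le\theta r''$. Thus $|z'|\le3\theta$ and $|V'|\le4\theta$ throughout. By (8) and (10),
$$(r^2)''\ge2(r')^2+2J^2/\psi^2=2(1-(z')^2)\ge2(1-9\theta^2).$$
It follows that $r(t)^2\ge(1-9\theta^2)t^2-6\theta^2|t|$. Put $t_1=2000\theta^2$. For $|t|\ge t_1$ we obtain $r(t)\ge0.998|t|$ and $u(t)>\theta^2$.

If an endpoint occurs at a time $|t|\le t_1$, then $V(0)\le-\alpha+4\theta t_1$.

Otherwise both endpoints lie on pages. A minimizing geodesic turns by at most $\pi$ about the axis, so this one turns by at most $2\pi/3$. Convexity of $r$ gives $\pm r'(\pm t_1)\ge0.995$.

Let $I(t)$ be the integral of $J^2/\psi^3$, starting from the time at which $r'=0$. Then $|I|\le|r'|$, and
$$\frac{dI}{d\vartheta}=\frac J\psi\le\sqrt{1-(r')^2}\le\sqrt{1-I^2}.$$
So $\arcsin I$ increases by at most $2\pi/3$, which implies $I(t_1)-I(-t_1)\le\sqrt3$. By (10),
$$V'(t_1)-V'(-t_1)\ge(0.99\cdot1.99-\sqrt3)\,\theta>0.$$
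Therefore $V'(t_1)>0$ or $V'(-t_1)<0$. Since $V$ is convex beyond $\pm t_1$, one of the values $V(\pm t_1)$ is at most its value at the corresponding endpoint. Again $V(0)\le-\alpha+4\theta t_1$.

*Returning to $A$.* Rotate onto a page if $u>\theta^2$. Lower $z$ by $4\theta t_1$. Then move a fraction $C\theta^3$ of the way towards $o$ within the half-plane, which restores $r^2+z^2\le1$. The resulting point lies in $A$. ∎

We next make the metric complete and its curvature strictly negative. Fix a smooth, convex, nondecreasing function $\chi$ on $(-\infty,1/2)$. Let it vanish for $t\le1/4$ and equal $-\log(1/2-t)$ plus a constant near $1/2$. Set
$$g_X=e^{2\phi}g_0,\qquad\phi=\chi(z/\theta)+\theta^8\rho.$$
By (7) and (9), $(X,g_X)$ is Hadamard with curvature at least $-C\lambda^2$. On $\{z\le\theta/4,\ \rho\le3\}$, its curvature is at most $-c\theta^8$ and $g_X\le(1+C\theta^8)g_0$. Also $g_X\ge g_0$ everywhere.

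Geodesics between points of $A$ therefore move by $O(\theta^4)$. By strong convexity, so does the centroid. Lemma B.1 remains valid for $g_X$. By (F1), it extends as follows:
$$\text{a geodesic with endpoints within }e\text{ of }A\text{ stays within }e+C\theta^3\text{ of }A. \tag{11}$$

## B.2. Extrapolation Is Slow

On $\mathbb R\times X$, put $\bar g=ds^2+\cosh^2(\lambda s)\,g_X$. Identify $X$ with the totally geodesic slice $s=0$, and let $\pi$ be the projection onto $X$. We use three properties.

- Each sectional curvature is a convex combination of $-\lambda^2$ and a curvature of $X$.
- The map $\pi$ is $1$-Lipschitz and sends geodesic segments to geodesic segments.
- The preimage of a geodesic of $X$ is a totally geodesic hyperbolic plane.

**Until the end of Lemma B.2, lengths are measured in units of $1/\lambda$.**

Let $U\subset X$ be the $\alpha\lambda$-neighbourhood of $A$, and let $\{x_k\}$ be a maximal $1$-separated subset of $U$. Fix a smooth function $b$ with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. With independent $\xi_k$ uniform on $[-1,1]$, define
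$$H(x)=\sum_k\xi_k\,b\big(d(x,x_k)^2\big),\qquad h=\sinh(s)\,b(9s^2)\,H(x),\qquad g=e^{2\tau h}\bar g.$$
Here $\tau=\theta^P$ for a large absolute constant $P$.

The bumps have bounded overlap by volume comparison. By (F1), $h$ and its first two derivatives are bounded. On its support, $\bar g$ has curvature at most $-c\theta^8/\lambda^2$. Thus (7) shows that $g$ is Hadamard, with curvature at least $-C$, for every $\xi$.

Along a $g$-geodesic, the times with $|s|\le1$ form an interval, possibly empty. Indeed, outside this slab the metric is $\bar g$, where $|\sinh s|$ is strictly convex. In the hyperbolic plane, a geodesic segment that stays at distance at least $1$ from a line has bounded projection onto it. Consequently:
$$\text{the parts of a }g\text{-geodesic outside }\{|s|\le1\}\text{ have projected length at most }C. \tag{12}$$

Every operation uses one geodesic segment. Let $W\subset X$ be the projection of the initial points and of all segments used so far. Reveal these segments to the algorithm, along with every $\xi_k$ such that $d(x_k,W)\le4$. Choose the tangent bases by Gram–Schmidt from a fixed frame.

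Changing the unrevealed variables leaves the metric unchanged near all used segments. Geodesics in a Hadamard manifold are unique, so the entire history is unchanged. Conditional on the history, the unrevealed variables therefore remain independent and uniform.

**Lemma B.2.** *Let $L=\log(1/\tau)$ and $\Lambda=2L+C$, with $C$ large. Suppose the $2\Lambda$-neighbourhood of $W$ lies in $U$. Conditional on the history, the projection of the next exponential-map geodesic reaches distance $2\Lambda$ from $W$ with probability at most $C\tau^c$. Here $c$ does not depend on $P$.*

*Proof.* Parametrize the geodesic $\gamma$ by $\bar g$-arclength. It satisfies
$$\bar\nabla_{\gamma'}\gamma'=\tau\big(\nabla h-\langle\nabla h,\gamma'\rangle\gamma'\big).$$
The function $\sigma=\sinh s$ satisfies $\operatorname{Hess}\sigma=\sigma\bar g$. Hence, along $\gamma$,
$$\sigma''=\sigma+\tau\big(\langle\nabla h,\nabla\sigma\rangle-\langle\nabla h,\gamma'\rangle\sigma'\big). \tag{13}$$

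Let time $0$ be the first time at which $\pi\gamma$ is at distance $\Lambda$ from $W$. If there is no such time, there is nothing to prove. Reveal the variables whose centres lie within distance $4$ of the projected path up to time $0$. As above, the others remain independent and uniform.

Let $\mathcal B$ be the event that distance $2\Lambda$ is reached. On $\mathcal B$, (12) implies $|s|\le1$ throughout $[-2L,2L]$. There $\sigma$ is bounded and $\sigma''=\sigma+O(\tau)$. Solving this equation gives $|\sigma|+|\sigma'|=O(\tau)$ on $[-L,L]$. On that interval, (13) becomes
$$\sigma''=\sigma+\tau H(\pi\gamma)+O(\tau^2).$$
Put $Z=\sigma+\sigma'$. Integration gives, for $0\le T\le L$,
$$\frac{Z(0)}\tau+\int_0^Te^{-t}H(\pi\gamma(t))\,dt=O(e^{-T}+\tau).$$

Let $\bar\gamma$ be the $\bar g$-geodesic with initial velocity $\gamma'(0)$. The curve $\gamma$ has acceleration $O(\tau)$, so Jacobi field comparison gives $d(\gamma(t),\bar\gamma(t))\le C\tau e^{Ct}$. Take $T=cL$ with $c$ small. On $\mathcal B$ we obtain
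$$\Big|\frac{Z(0)}\tau+\sum_k\xi_ka_k\Big|\le C\tau^c,\qquad a_k=\int_0^Te^{-t}\,b\big(d(\pi\bar\gamma(t),x_k)^2\big)\,dt. \tag{14}$$
Both $Z(0)$ and the coefficients $a_k$ are determined at time $0$.

Choose the first centre $x_k$ within distance $1$ of $\pi\bar\gamma(10)$. Then $a_k\ge e^{-11}$. On $\mathcal B$, the variable $\xi_k$ is still unrevealed, for the following reasons.

- Its centre is at distance at least $\Lambda-11$ from $W$.
- For $t\le0$, minimality of $\gamma$ gives $d(\gamma(t),\gamma(10))\ge0.99(10-t)$. If also $|s(t)|\le1$, it follows that $d(\pi\gamma(t),x_k)>7$.
- By (12), the remaining earlier part projects within distance $C$ of a point of the preceding kind with $t\le-2L$. It is therefore also far from $x_k$.

Whether $\xi_k$ is unrevealed is known at time $0$. When it is, condition on all the other variables. Then (14) confines $\xi_k$ to an interval of length $O(\tau^c)$. ∎

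## B.3. The Proof of Theorem 6.1

**The curvature term.** Return to the original units. Let $e$ be the largest distance from a point of $W$ to $A$. Initially $e=0$. We bound its increase in one operation, as long as $e\le\alpha/4$.

Consider a logarithm or a parallel transport. By (12), discarding the parts of its geodesic outside $\{|s|\le1/\lambda\}$ changes the projection by at most $C/\lambda$. The remaining segment has bounded length. Since $g$ and $\bar g$ are $(1+C\tau)$-bi-Lipschitz, it lies within $C\sqrt\tau$ of the $\bar g$-geodesic with the same endpoints. That geodesic projects to a geodesic of $X$. By (11), $e$ increases by at most $C\theta^3$.

For an exponential map, Lemma B.2 bounds the increase by $2\Lambda/\lambda\le C\theta^3$, except with probability $C\tau^c$.

Choose $P$ large. After $c\theta^{-2}$ operations we then have $e\le\alpha/4$ with probability at least $0.9$. By strong convexity, the $g$-centroid is within $O(\theta^4+\sqrt\tau)$ of the axis point found in Section B.1. Every held point is therefore at distance at least $\alpha/8$ from the centroid. Averaging over $\xi$ gives a fixed manifold on which this happens with probability at least $0.9$.

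Halve all lengths, so that the data lie in the unit ball about $o$. For $D>4$, take the product with $\mathbb R^{D-4}$, in which the operations act on each factor separately. Finally choose
$$\theta=C\max\{\varepsilon,\ (\log\zeta/\zeta)^{1/3}\}$$
with $C$ large. The curvature is then at least $-\zeta^2$, and the error exceeds $\varepsilon$. This proves the lower bound $c\min\{\varepsilon^{-2},(\zeta/\log\zeta)^{2/3}\}$ whenever $\theta$ is small. Otherwise that bound is a constant and follows from the next argument.

**The sample term.** Work in $\mathbb R^D$ with $o=0$, and let $m=\min\{n,\lfloor c\varepsilon^{-2}\rfloor\}$. For $\varepsilon_0$ small, $m\ge3$. Form $m$ blocks of $\lfloor n/m\rfloor$ data points. Place each block at $\pm e_1$ with an independent random sign, and put the remaining points at $o$.

Each operation involves at most two new blocks, and the output at most one. With at most $(m-2)/4$ operations, at least $m/2$ signs remain independent of the output. Conditional on the others, the possible centroids are spaced at least $1/m$ apart, and each has probability at most $\min\{1/2,\sqrt{2/m}\}$. The success probability is thus at most
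$$\frac12+2\varepsilon m\sqrt{2/m}<\frac23$$
for $c$ small. Hence $\Omega(\min\{n,\varepsilon^{-2}\})$ operations are necessary.

Taking the larger of the two lower bounds proves the theorem. ∎
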